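# Replacing Learned Backstepping Gains by Model Copies: Linear Time-Invariant Control of a Hyperbolic PIDE with Recycle and Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Zhang and Krstic stabilize a hyperbolic PIDE with recycle delay $\tau$ and dead time $h$ using five learned gains and one exact copy of the plant's coupling operator, which sits in the observer. We study how far further copies can replace learning in linear time-invariant controllers, the delays being known. Let $\bar f,\bar c$ bound the Volterra and recycle coefficients, and put $\sigma=\sqrt{\bar f}+\tau^{-1}\ln(1+\bar c\tau)$. One fixed interconnection of $O((1+h+\tau)(1+\sigma))$ copies stabilizes every such plant exponentially, with no kernel equation and no training. If the interconnection may be tuned to a coefficient estimate of relative accuracy $\varepsilon$, the least number $k^*$ of copies satisfies
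$$k^*+1\asymp 1+\frac{(1+h)\sigma}{\ln(e/\varepsilon)}.$$
We prove this for bounded $\tau$ and $\sigma\ge64$, provided that $\varepsilon\bar c\tau\le1$ or $\sqrt{\bar f}$ is the larger term of $\sigma$. Without the proviso, our bounds differ by at most a factor logarithmic in $\bar c\tau$. For a fixed Volterra coefficient, sufficiently large $\bar c$ and no estimate of the recycle coefficient, the least number is exactly $\lceil(1+h)/\tau\rceil$. The lower bounds allow controllers of any order, including infinite order.

## 1. Introduction

In [1], an output feedback for a first-order hyperbolic partial integro-differential equation (PIDE) with recycle and dead time is implemented with five DeepONets. The plant coefficients enter that controller in two ways. They are the inputs of the networks that produce the gains. They also appear, exactly and linearly, in the observer's copy of the plant.

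The second way needs neither training data nor kernel equations. Indeed, the observer gains in [1] do not depend on the recycle coefficient, because the copy accounts for it. In this paper we ask how many copies it takes to remove the plant dependence from all the gains.

### 1.1. The broader context of internal models in delay compensation

Plant models have been used inside dead-time controllers since Smith [2]. Mirkin and Raskin [3] showed that every stabilizing dead-time controller has an observer–predictor structure. Chain observers [4] and sequential predictors [5] handle long delays with several copies of an ODE model, and nested predictors [6] treat simultaneous state and input delays. These designs give sufficient numbers of copies for particular structures. Controllers that depend on parameters through repeated linear blocks are the basis of linear fractional gain scheduling [7].

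The closest negative results concern one controller shared by several plants, which is the case of zero copies. Khargonekar and Tannenbaum [8] and Blondel et al. [9] study it through analytic functions that omit values, a viewpoint that we borrow. Zeng et al. [10] use failures of simultaneous stabilization to show that learning to stabilize can be hard. We know of no earlier lower bound on the number of copies that holds for all linear time-invariant (LTI) architectures and grows with the instability of the plant.

### 1.2. Computed and learned gains in PDE control

Backstepping for hyperbolic PIDEs originates in [11]. Recycle with measurement delay is treated in [12], and recycle with an arbitrary input delay in the recent work [13]. Neural approximation of the kernels was introduced in [14], restricted to the gains in [15], and extended to nonlinear Volterra plants in [16]. All these designs pass the coefficients through a nonlinear gain operator, which is solved for or learned.

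### 1.3. Results, contributions, and outline

A *copy* is one real-time evaluation of the plant's coupling operator. The rest of the controller is an arbitrary interconnection of stable LTI blocks, whose complexity we do not count.

The main contribution is the following.

- We prove the trade-off between copies and prior accuracy stated in the abstract, under the conditions given there (Theorem 3). For example, without recycle and without prior information, the least number of copies has order $(1+h)\sqrt{\bar f}$ for large $\bar f$. The upper bound is an explicit design (Theorem 2), and the lower bound rests on Harnack's inequality (Theorem 1).

There are two additional contributions.

- For each fixed Volterra coefficient, $\lceil(1+h)/\tau\rceil$ copies handle every recycle coefficient. Fewer copies cannot handle all those in a sufficiently large ball (Theorem 4).
- In the architecture of [1] with ReLU branch networks, depth times the logarithm of width must grow at least like $(1+h)\sqrt{\bar f}$ as $\bar f\to\infty$ (Corollary 1).

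Section 2 defines the controllers. Section 3 gives the lower bounds, Section 4 the design, and Section 5 the sharp counts.

**Notation.** Let $\mathcal T=\{(s,q):0\le s\le q\le1\}$, $H=L^2(0,1)$ and $\mathbb C_+=\{\operatorname{Re}\lambda>0\}$. For coefficients, $\|\cdot\|$ is the supremum norm. A *block* is an element of $H^\infty$, that is, a bounded analytic function on $\mathbb C_+$ whose values are operators between Hilbert spaces. Its norm is $\|\cdot\|_\infty$. A *far half-plane* is a set $\{\operatorname{Re}\lambda>a\}$ with $a$ sufficiently large.

By the Phragmén–Lindelöf principle, the norm of a block equals its supremum on any strip $0<\operatorname{Re}\lambda<a$. Consequently:

**(PL)** If $G\in H^\infty$, $t\ge0$, and $e^{\lambda t}G$ is bounded on a far half-plane, then $e^{\lambda t}G\in H^\infty$, with the same norm as $G$.

## 2. Model-Copy Controllers for a PIDE with Output and State Delays

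The plant of [1] is
$$
\begin{aligned}
x_t(s,t)&=-x_s(s,t)+c(s)x(1,t-\tau)+\int_s^1f(s,q)x(q,t)\,dq,\\
x(0,t)&=U(t),\qquad y(t)=x(1,t-h).
\end{aligned}\tag{1}
$$

**Assumption 1.** The delays $\tau>0$ and $h\ge0$ are known. We write $T=1+h$. The ordering $h<\tau$ of [1] is not required.

**Assumption 2.** The coefficients $f\in C^1(\mathcal T)$ and $c\in C^1[0,1]$ are real, and $c(1)=0$. The set of such pairs with $\|f\|\le\bar f$ and $\|c\|\le\bar c$ is $\mathcal P(\bar f,\bar c)$.

The coefficients enter (1) only through the *coupling operator*
$$\Theta(\phi,\zeta)=F\phi+c\,\zeta,\qquad (F\phi)(s)=\int_s^1f(s,q)\phi(q)\,dq,\qquad(\phi,\zeta)\in H\times\mathbb C .$$

### 2.1. The plant in the frequency domain

Extend functions in $H$ by zero. Put $(S(\theta)g)(s)=g(s-\theta)$, $e_\lambda(s)=e^{-\lambda s}$, and
$$R=\int_0^1e^{-\lambda\theta}S(\theta)\,d\theta,\qquad V=\int_0^1e^{\lambda\theta}S(-\theta)\,d\theta,\qquad \rho g=\int_0^1e^{-\lambda\theta}g(1-\theta)\,d\theta .\tag{2}$$
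Let $g=\Theta(x(\cdot,t),x(1,t-\tau))$ be the source term in (1). With zero initial data, the Laplace transforms satisfy $x=Rg+e_\lambda U$ and $x(1)=\rho g+e^{-\lambda}U$. Hence
$$(I-W)g=bU,\qquad y=\rho_hg+e^{-\lambda T}U,\tag{3}$$
where
$$W=FR+e^{-\lambda\tau}c\rho,\qquad b=Fe_\lambda+e^{-\lambda(1+\tau)}c,\qquad \rho_h=e^{-\lambda h}\rho .$$
These three blocks tend to zero uniformly as $\operatorname{Re}\lambda\to\infty$. Since $R+V=e^\lambda e_\lambda\rho$, we also have
$$I-W=I+FV-e^\lambda b\rho.\tag{4}$$

**Lemma 1.** *The operator $N=(I+FV)^{-1}$ exists for all $\lambda$ and is bounded on vertical strips. Put $\Delta=1-e^\lambda\rho Nb$.*

*(a) The equations $(I-W)g=bU+d$ and $Y=\rho g+e^{-\lambda}U$ are equivalent to*
$$g=N(d+e^\lambda bY),\qquad \Delta Y=e^{-\lambda}U+\rho Nd.\tag{5}$$
*In particular, the transfer function of (1) is $e^{-\lambda T}/\Delta$.*

*(b) There is a function $\Pi(s,\lambda)$, determined by $f$ and real for real $\lambda$, such that, with $\Delta_f=\Pi(1,\cdot)$,*
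$$\rho Ng=\int_0^1\Pi(s,\lambda)e^{-\lambda(1-s)}g(s)\,ds,\qquad \Delta=\Delta_f-e^{-\lambda\tau}\rho Nc,\tag{6}$$
$$|\Pi-1|\le\exp\big(\|f\|\min\{1,1/\operatorname{Re}\lambda\}\big)-1\quad\text{on }\mathbb C_+ .\tag{7}$$
*Moreover, $\Delta_f-1$ is the Laplace transform of an integrable function supported in $[0,1]$.*

*Proof.* Conjugating $FV$ by the multiplier $e^{-\lambda(1-s)}$ gives the Volterra operator with kernel
$$v(s,r)=\int_s^rf(s,q)e^{-\lambda(q-s)}\,dq,\qquad s\le r.$$
Its Neumann series gives the assertions about $N$. Part (a) then follows from (4).

Let $\Pi$ solve $\Pi(r)+\int_0^r\Pi(s)v(s,r)\,ds=1$. Transposition gives the first identity in (6). The second follows from
$$e^\lambda\rho NFe_\lambda=\int_0^1\Pi(s)v(s,1)\,ds=1-\Pi(1).$$
Successive approximation and $|v|\le\|f\|\min\{1,1/\operatorname{Re}\lambda\}$ give (7). Finally,
$$\Delta_f=1+\sum_{j\ge1}(-1)^j\int_{0<s_1<q_1<\dots<s_j<q_j<1}\ \prod_{i=1}^jf(s_i,q_i)e^{-\lambda(q_i-s_i)}\,ds\,dq .$$
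The $j$th term is the transform of a function on $[0,1]$ with $L^1$ norm at most $\|f\|^j/(2j)!$. ∎

### 2.2. Controllers with $k$ copies

**Definition 1.** A *controller with $k$ copies* is a system
$$\mathsf K\xi=\mathsf By,\qquad U=\mathsf C\xi,\qquad \mathsf K=I-\mathsf A-\sum_{j=1}^k\mathsf B_j\Theta\,\mathsf C_j.\tag{8}$$
Here $\xi$ takes values in any Hilbert space $\mathcal X$. The blocks $\mathsf A,\mathsf B,\mathsf C,\mathsf B_j,\mathsf C_j$ are *fixed*, meaning that they are the same for all plants under consideration. The controller *stabilizes* a plant if $\mathsf K^{-1}$ is bounded on a far half-plane (causality) and the closed-loop operator
$$\mathsf M=\begin{pmatrix}I-W&-b\,\mathsf C\\-\mathsf B\rho_h&\mathsf K-e^{-\lambda T}\mathsf B\mathsf C\end{pmatrix}\tag{9}$$
has an inverse in $H^\infty$ (internal stability).

Every finite diagram of stable LTI elements and $k$ evaluations of $\Theta$ takes the form (8) once its signals are collected in $\xi$. Unstable elements, such as integrators, are obtained from loops.

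**Definition 2.** For $0<\varepsilon\le1$, let $k^*=k^*(\bar f,\bar c,\varepsilon)$ be the least $k$ with the following property. For each estimate $(f_0,c_0)\in\mathcal P(\bar f,\bar c)$, some controller with $k$ copies stabilizes all $(f,c)\in\mathcal P(\bar f,\bar c)$ with
$$\|f-f_0\|\le\varepsilon\bar f,\qquad\|c-c_0\|\le\varepsilon\bar c.\tag{10}$$

The fixed blocks may depend on the estimate in any way, whether computed or learned. Thus $\varepsilon$ measures their information about the plant, and is not the kernel error of [1]. The case $\varepsilon=1$, $(f_0,c_0)=0$ is that of no information. Throughout, we write
$$\ell=\ln(e/\varepsilon),\qquad\sigma_f=\sqrt{\bar f},\qquad\sigma_c=\frac{\ln(1+\bar c\tau)}{\tau},\qquad\sigma=\sigma_f+\sigma_c .$$

## 3. Lower Bounds under Time-Invariant Feedback

### 3.1. An inequality along a line of plants

A *rank-one line* is a family $(f_0,c_0)+\mu(f_*,c_*)$, $\mu\in[-1,1]$, such that the coupling operator of $(f_*,c_*)$ has rank one. On such a line, a controller with $k$ copies satisfies
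$$\mathsf K_\mu=\mathsf K_0-\mu\mathsf K'\mathsf K'',\quad\text{with blocks }\ \mathsf K'':\mathcal X\to\mathbb C^k,\quad\mathsf K':\mathbb C^k\to\mathcal X.\tag{11}$$

**Lemma 2.** *Consider a rank-one line with $\Delta_\mu=\Delta_0-\mu\Omega$. Assume that:*

- *$|\Delta_0|+|\Omega|\le M$ on $\mathbb C_+$, and $e^{\lambda\tau_*}\Omega\in H^\infty$ for some $\tau_*\ge0$;*
- *each $\Delta_\mu$ has a real zero $\lambda_\mu\in[\lambda_-,r\lambda_-]$ with $|\Omega(\lambda_\mu)|\ge\eta$, where $\lambda_-,\eta>0$.*

*Let the controllers satisfy (11), with $\mathsf B,\mathsf C$ fixed and $\mathsf K_0^{-1}$ bounded on a far half-plane. If $\mathsf M_\mu(\lambda)$ is invertible for all $\lambda\in\mathbb C_+$ and $\mu\in[-1,1]$, then*
$$(k+1)\ln(4^rM/\eta)\ge(T+\tau_*)\lambda_- .\tag{12}$$

*Proof.* Put $n=k+1$. All determinants below are those of finite-rank perturbations of the identity. The difference $\mathsf M_\mu-\mathsf M_0$ is linear in $\mu$ and factors through $\mathbb C^n$. Therefore
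$$\chi(\lambda,\mu)=\det(\mathsf M_0^{-1}\mathsf M_\mu)$$
is analytic in $\lambda$ and is a polynomial of degree at most $n$ in $\mu$. It has no zeros on $\mathbb C_+\times[-1,1]$, and $\chi(\lambda,0)=1$. The argument has four steps.

*First, we compute $\chi$ on a far half-plane.* For small $|\mu|$, the operator
$$\mathsf J_\mu=\begin{pmatrix}I-W_\mu&-b_\mu\mathsf C\\0&\mathsf K_\mu\end{pmatrix}$$
is invertible there. It differs from $\mathsf M_\mu$ by an operator of rank at most one, and Lemma 1(a) gives
$$\det(\mathsf J_\mu^{-1}\mathsf M_\mu)=1-e^{-\lambda T}\mathsf C\mathsf K_\mu^{-1}\mathsf B/\Delta_\mu .$$

By (4), $I-W_\mu=N_\mu^{-1}(I-e^\lambda N_\mu b_\mu\rho)$, and the second factor has determinant $\Delta_\mu$. The operator $N_0N_\mu^{-1}=I+\mu N_0F_*V$ has determinant one, because a Volterra operator has no nonzero eigenvalue. Hence
$$\det(\mathsf J_0^{-1}\mathsf J_\mu)=A_\mu\Delta_\mu/\Delta_0,\qquad A_\mu=\det(I_k-\mu\mathsf K''\mathsf K_0^{-1}\mathsf K').$$

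Put $B_\mu=A_\mu\,\mathsf C\mathsf K_\mu^{-1}\mathsf B$. By the Woodbury formula and Cramer's rule, $A_\mu$ and $B_\mu$ are polynomials of degree at most $k$ in $\mu$, with coefficients bounded on a far half-plane. Multiplying determinants gives
$$\chi(\lambda,\mu)=\frac{(\Delta_0-\mu\Omega)A_\mu-e^{-\lambda T}B_\mu}{\Delta_0-e^{-\lambda T}B_0}.\tag{13}$$
Both sides are polynomials in $\mu$, so (13) holds for all $\mu$. The denominator tends to one as $\operatorname{Re}\lambda\to\infty$.

*Second, we normalize $\chi$ by its Mahler measure.* Let $d\nu=d\mu/(\pi\sqrt{1-\mu^2})$ on $[-1,1]$. For a nonzero polynomial $P$ of degree at most $n$, write $P[u,v]=v^nP(u/v)$ for its homogenization. Then
$$|P[u,v]|\le(2|u|+2|v|)^n\exp\int\ln|P|\,d\nu.\tag{14}$$
To see this, write each root as $a=(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$. Jensen's formula gives $\int\ln|\mu-a|\,d\nu=\ln(|\zeta|/2)$, while $|u-av|\le|\zeta|(|u|+|v|)$. Multiply over the roots. Any remaining factors $|v|$ are at most $2|u|+2|v|$.

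Choose a continuous logarithm of $\chi$ on the convex set $\mathbb C_+\times[-1,1]$, and define
$$\hat\chi(\lambda,\mu)=\chi(\lambda,\mu)\exp\Big(-\int\log\chi(\lambda,\mu')\,d\nu(\mu')\Big).$$
This function is analytic in $\lambda$. By (14),
$$\int\ln|\hat\chi(\lambda,\mu)|\,d\nu(\mu)=0,\qquad|\hat\chi|\le4^n\ \text{ on }\mathbb C_+\times[-1,1].\tag{15}$$
Taking $\mu=0$ shows that the normalizing factor is bounded.

*Third, we use the delay.* Let $\Upsilon(\lambda)=\hat\chi(\lambda,\cdot)[\Delta_0(\lambda),\Omega(\lambda)]$. It is analytic on $\mathbb C_+$, and $|\Upsilon|\le(2M)^n$ by (14).

In (13), the homogenization of the first term vanishes at $(\Delta_0,\Omega)$. That of the second contains a factor $\Omega$, since $\deg B_\mu\le n-1$. Thus $e^{\lambda(T+\tau_*)}\Upsilon$ is bounded on a far half-plane, and by (PL) its norm is at most $(2M)^n$.

At $\lambda_\mu$ we have $\Delta_0=\mu\Omega$, so $\Upsilon=\Omega^n\hat\chi$ there. Consequently
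$$|\hat\chi(\lambda_\mu,\mu)|\le(2M/\eta)^ne^{-(T+\tau_*)\lambda_-}\qquad\text{for every }\mu\in[-1,1].\tag{16}$$

*Fourth, we apply Harnack's inequality.* By (15), the functions $u_\mu=n\ln4-\ln|\hat\chi(\cdot,\mu)|$ are nonnegative and harmonic, and their $\nu$-average is $n\ln4$. Choose $\mu$ with $u_\mu(\lambda_-)\le n\ln4$. Harnack's inequality in the half-plane gives
$$u_\mu(\lambda_\mu)\le\frac{\lambda_\mu}{\lambda_-}u_\mu(\lambda_-)\le rn\ln4 .$$
On the other hand, (16) gives $u_\mu(\lambda_\mu)\ge(T+\tau_*)\lambda_--n\ln(M/\eta)$. Together these prove (12). ∎

### 3.2. Copies required by the Volterra term and by the recycle

A *bump* on an interval of length $w$ is a smooth function $a$, compactly supported in its interior, with $0\le a\le2/w$ and $\int a=1$.

**Theorem 1.** *Let $0<\varepsilon\le1$.*

*(a) If $\bar f\ge144$, then $k^*+1\ge T\sigma_f/(210\,\ell)$.*

*(b) If $\bar c\ge32$ and $\tau\le\bar\tau$, then $k^*+1\ge C^{-1}T\sigma_c/(\ell+\tau\sigma_c)$, where $C$ depends only on $\bar\tau$.*

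*Proof.* (a) Let $w=4/\sqrt{\bar f}\le1/3$, and take bumps $a_1$ on $[0,w]$ and $a_2$ on $[2w,3w]$. The plants
$$f(s,q)=\gamma a_1(s)a_2(q),\qquad c=0,\qquad2\le\gamma\le4,\tag{17}$$
belong to $\mathcal P(\bar f,\bar c)$. By the order of the supports, $F$ has rank one and $FVa_1=0$. Hence $Na_1=a_1$ and
$$\Delta=1-\gamma\phi(\lambda),\qquad\phi(\lambda)=\iint a_1(s)a_2(q)e^{-\lambda(q-s)}\,ds\,dq .$$
For $\lambda>0$ we have $e^{-3w\lambda}\le\phi\le e^{-w\lambda}$. So $\Delta$ has a zero in $[\lambda_-,6\lambda_-]$, where $\lambda_-=\ln2/(3w)$.

Restrict $\gamma$ to any subinterval $\gamma_0+\varepsilon[-1,1]$ of $[2,4]$. This is a rank-one line satisfying (10) about its center, with $\Omega=\varepsilon\phi$. Lemma 2 applies with $M=5$, $\eta=\varepsilon/4$, $r=6$ and $\tau_*=0$. Since $\ln(20\cdot4^6/\varepsilon)\le12\ell$, it gives
$$12\ell(k+1)\ge T\sigma_f\ln2/12,$$
which implies (a).

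(b) We may assume $\bar\tau\ge1$. Put
$$w=\frac8{\bar c}+\frac{\tau}{4\bar\tau}\le\frac12,\qquad\gamma=\frac{\bar cw}{8}=1+\frac{\bar c\tau}{32\bar\tau}.$$
Take a bump $a$ on $[1-2w,1-w]$. The rank-one line $f=0$, $c=\gamma(3+\varepsilon\mu)a$ lies in $\mathcal P(\bar f,\bar c)$ and satisfies (10). By (6), $\Delta_\mu=1-\gamma(3+\varepsilon\mu)\phi$ with $\phi=e^{-\lambda\tau}\rho a$.

For $\lambda>0$ we have $e^{-\lambda(\tau+2w)}\le\phi\le e^{-\lambda(\tau+w)}$. So Lemma 2 applies with
$$\lambda_-=\frac{\ln(2\gamma)}{\tau+2w},\qquad r=4,\qquad M=5\gamma,\qquad\eta=\varepsilon/4,\qquad\tau_*=0 .$$
As $\ln\gamma\le\tau\sigma_c$, it gives $(k+1)(9\ell+\tau\sigma_c)\ge T\lambda_-$. With $z=\bar c\tau$,
$$\frac{\lambda_-}{\sigma_c}\ge\frac{z\ln(2+z/(16\bar\tau))}{16(1+z)\ln(1+z)}.$$
The right side is positive and continuous on $(0,\infty)$, with positive limits at both ends. This proves (b). ∎

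### 3.3. A consequence for DeepONet gains

**Corollary 1.** *Let $0<h<\tau$ and $\bar f\ge144$. Consider the observer-based controller of [1], with any linear measurements of $(f,c)$ as branch inputs and any continuous trunk functions. Suppose that its five branch networks together form a ReLU network with $n_{\rm d}$ hidden layers of at most $n_{\rm w}$ neurons each. If the closed loop is exponentially stable for every plant in $\mathcal P(\bar f,0)$, then*
$$1+n_{\rm d}\ln(n_{\rm w}+1)\ge(1+h)\sqrt{\bar f}/840 .$$

*Proof.* Along (17), each layer splits an interval of affinity into at most $n_{\rm w}+1$ pieces, as in [17]. So all five gains are affine in $\gamma$ on some interval $\gamma_0+\varepsilon[-1,1]$ with $\varepsilon=(n_{\rm w}+1)^{-n_{\rm d}}$.

Solve the observer's transport equations as in (3). Let $\xi$ contain $y$, $U$, the scalar output error, the three observer profiles, and the output of the observer's copy of $\Theta$. Then $\mathsf B$ and $\mathsf C$ are fixed, and $\gamma$ enters $\mathsf K$ in three places:

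- the copy of $\Theta$;
- the column of the output error, which contains both observer gains;
- the row of $U$, which contains the three control gains.

Each has rank one, so (11) holds with $k=3$.

Every loop in the controller passes through a block that tends to zero as $\operatorname{Re}\lambda\to\infty$. Hence $\mathsf K_0^{-1}$ is bounded on a far half-plane. Also $\mathsf M-I$ is compact. If $\mathsf M(\lambda)$ were not invertible at some $\lambda\in\mathbb C_+$, a kernel element would give a solution growing like $e^{\lambda t}$.

The proof of Theorem 1(a) therefore gives $4\ge T\sigma_f/(210\ell)$, with $\ell=1+n_{\rm d}\ln(n_{\rm w}+1)$. ∎

## 4. Output-Feedback Stabilization by Chains of Copies

We measure the plant state by
$$\mathcal E(t)=\|x(\cdot,t)\|_{L^2}^2+\int_{t-\max\{\tau,h\}}^t|x(1,\theta)|^2\,d\theta .$$

**Theorem 2.** *There is an absolute constant $C$ such that, for all $\bar f,\bar c\ge0$ and $0<\varepsilon\le1$,*
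$$k^*\le C\Big(1+\frac{(T+\tau)(1+\sigma)}{\ell}\Big).\tag{18}$$
*Within this bound, the controller can be chosen so that, starting at rest, it gives $\mathcal E(t)\le C_1e^{-2t/(1+\tau)}\mathcal E(0)$, with $C_1$ independent of the initial data.*

The design uses two kinds of chain. A forward chain postpones the effect of a source term, at an exponential price, in the spirit of [4, 5]. A backward chain approximately inverts the plant, with a latency. Its error decays with the latency faster than the price of postponement grows. Forward and backward passes are also combined in [18], for state reconstruction.

### 4.1. Realizations and weighted expansions

Fix an estimate $(f_0,c_0)$, and let the plant range over the set in Definition 2. The operators $\Theta_0,F_0,W_0,N_0$ belong to the estimate. A tilde denotes a difference, as in $\tilde\Theta=\Theta-\Theta_0$.

A plant-dependent block has *cost $k$* if it equals $\mathsf C\mathsf K^{-1}\mathsf B$, with the structure (8) and with $\mathsf K^{-1}\in H^\infty$ for every plant in the set. Fixed blocks have cost zero, and $\Theta,\tilde\Theta,b$ have cost one. Costs add under sums, products and stacking. If $(I-G)^{-1}\in H^\infty$, a Schur complement shows that it has the same cost as $G$.

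For a formal power series $G=\sum_{j\ge0}z^jG_j$ whose coefficients are blocks, let $\mathbf T_r(G)=(G_{i-j})_{0\le i,j<r}$ be its lower triangular Toeplitz section. The map $\mathbf T_r$ is multiplicative. Suppose that $G=G^{\rm L}\tilde\Theta G^{\rm R}$, where $G^{\rm L},G^{\rm R}$ have fixed coefficients, and that $(I-G_0)^{-1}\in H^\infty$. Since $\mathbf T_r(\tilde\Theta)$ is diagonal,
$$\mathbf T_r(I-G)\ \text{ and }\ \mathbf T_r\big((I-G)^{-1}\big)\ \text{ each have cost }r.\tag{19}$$

Choose the parameters
$$\alpha=200(1+\sigma),\qquad\delta=\frac{\ell}{3\alpha},\qquad p=\Big\lceil\frac{T+\tau}{\delta}\Big\rceil,\qquad m=15p,\qquad n=16p,$$
and put $Z=e^{-\lambda\delta}$ and $\beta=\alpha p\delta\ge\alpha(1+\tau)$. Then
$$e^{3\alpha\delta}=\frac e\varepsilon,\qquad\bar ce^{-\alpha\tau}\le\frac{\bar c}{1+\bar c\tau}\le\sigma_c\le\frac{\alpha}{200},\qquad1+\bar f+\bar c\le e^\beta.\tag{20}$$

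For $\kappa>0$, let $|g|_\kappa=\|e^{-\kappa(1-s)}g\|_{L^2}$. We use the same symbol for the induced norms of operators and blocks. These differ from the unweighted norms by a factor of at most $e^\kappa$. Direct calculation and Young's inequality give
$$|S(\theta)|_\kappa\le e^{\kappa\theta}\quad(\theta\in\mathbb R),\qquad|F|_\kappa\le\|f\|/\kappa,\qquad|c|_\kappa\le\|c\|/\sqrt{2\kappa}.\tag{21}$$

An *expansion* is a series $G=\sum_je^{-\lambda t_j}G_j$ with $G_j\in H^\infty$. It is *forward* if all $t_j\ge0$ and *backward* if all $t_j\le0$. Its *weight* is, respectively,
$$[G]_+=\sum_je^{-\alpha t_j}|G_j|_{\alpha/2},\qquad[G]_-=\sum_je^{-3\alpha t_j}|G_j|_{6\alpha}.$$
Weights are subadditive and submultiplicative. An expansion of finite weight converges for $\operatorname{Re}\lambda\ge\alpha$ in the forward case, and for $0<\operatorname{Re}\lambda\le3\alpha$ in the backward case.

*Rounding* replaces each $t_j$ by $\delta\lfloor t_j/\delta\rfloor$ and absorbs the leftover delay into $G_j$. It turns a forward expansion into a power series in $Z$, multiplying the weight by at most $e^{\alpha\delta}$. It turns a backward expansion into a power series in $Z^{-1}$, multiplying the weight by at most $e^{3\alpha\delta}$.

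### 4.2. The forward and backward chains

**Lemma 3.** *There are blocks $\Gamma,\Gamma',\Lambda,\Lambda'$ of cost $O(p)$ such that*
$$(I-W)\Gamma=I-Z^n\Lambda,\qquad\Gamma'(I-W)=I-Z^n\Lambda',\qquad\|\Lambda\|_\infty,\|\Lambda'\|_\infty\le e^{34\beta}.$$

*Proof.* Cut the integrals for $R$ and $\rho$ in (2) at the points $j/\alpha$, and factor $e^{-\lambda j/\alpha}$ out of the $j$th piece, $j\ge0$. By (21) and the Cauchy–Schwarz inequality, the pieces have weighted norms at most $\alpha^{-1}e^{(j+1)/2}$ and $\alpha^{-1/2}e^{(j+1)/2}$, respectively. Thus $[R]_+\le5/\alpha$ and $[\rho]_+\le5/\sqrt\alpha$. By (20) and (21),
$$[W_0]_+\le\frac{10\bar f}{\alpha^2}+\frac{5\bar ce^{-\alpha\tau}}{\alpha}\le\frac1{30},\qquad[\tilde W]_+\le\frac{\varepsilon}{30}.$$

The Neumann series gives a forward expansion of $(I-W_0)^{-1}$ of weight at most $2$. Let $\Gamma_0$ be the sum of its terms with $t_j<n\delta$. This is a fixed block, and $|\Gamma_0|_{\alpha/2}\le2e^{16\beta}$. The omitted terms are $O(|Z|^n)$ for $\operatorname{Re}\lambda\ge\alpha$. So (PL) gives fixed blocks $\Lambda_0,\Lambda_0'$ with
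$$(I-W_0)\Gamma_0=I-Z^n\Lambda_0,\qquad\Gamma_0(I-W_0)=I-Z^n\Lambda_0'.$$

After rounding, $\Gamma_0$ and $\tilde W$ are polynomials in $Z$ of degree less than $n$. Each coefficient of $\tilde W$ is $\tilde\Theta$ times a fixed block. The product $G=\tilde W\Gamma_0$ has weight at most $2e^{2\alpha\delta}\varepsilon/30\le1/2$. Hence the power series $(I-G)^{-1}$ has weight at most $2$.

Let $P$ be its part of degree less than $n$. Then $|P|_{\alpha/2}\le2e^{16\beta}$, and $(I-G)P=I-Z^nQ$ for a polynomial $Q$. Since $(I-W)\Gamma_0=I-G-Z^n\Lambda_0$, the first identity of the lemma holds with
$$\Gamma=\Gamma_0P,\qquad\Lambda=Q+\Lambda_0P .$$
By (PL) and (20),
$$\|\Lambda\|_\infty=\|I-(I-W)\Gamma\|_\infty\le1+4e^{\beta+\alpha/2+32\beta}\le e^{34\beta}.$$

To count copies, take the first block column of $\mathbf T_{3n}((I-G)^{-1})$ and set all but its first $n$ entries to zero. This column lists the coefficients of $P$. Multiplying it by $\mathbf T_{3n}(I-G)$ lists all the coefficients of $(I-G)P$. By (19), $P$ has cost $3n$ and $Q$ has cost $6n$.

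For the second identity, use $G'=\Gamma_0\tilde W$ and define $P'$ in the same way, so that $P'(I-G')=I-Z^nQ'$. Take $\Gamma'=P'\Gamma_0$ and $\Lambda'=Q'+P'\Lambda_0'$. The estimates are unchanged. The count uses the last block row and multiplication on the right. ∎

Let $D=Z^p(I+FV)$. Since $p\delta\ge1$, this is a block of cost one, and $\|D\|_\infty\le1+\bar f\le e^\beta$.

**Lemma 4.** *There is a block $\hat N$ of cost $m+1$ such that*
$$\|Z^nI-D\hat N\|_\infty\le4e^{-35\beta},\qquad\|Z^nI-\hat ND\|_\infty\le4e^{-35\beta}.$$

*Proof.* Cut the integral for $V$ at the points $j/(3\alpha)$. Factor $e^{\lambda j/(3\alpha)}$ out of the piece ending at $j/(3\alpha)$, $j\ge1$. What remains is a block of weighted norm at most $(3\alpha)^{-1}e^{-2(j-1)}$. Thus $[V]_-\le2/\alpha$, and (21) gives $[F_0V]_-\le1/30$ and $[\tilde FV]_-\le\varepsilon/30$.

It follows that $[N_0]_-\le2$. We have $N=N_0(I-G)^{-1}$ with $G=-\tilde FVN_0$. Round the fixed expansions $N_0$ and $VN_0$. Then $[G]_-\le2e^{3\alpha\delta}\varepsilon/30\le1/2$, and we obtain an expansion $N=\sum_{j\ge0}Z^{-j}N^{(j)}$ of weight at most $4e^{3\alpha\delta}$.

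Set
$$\hat N=\sum_{j=0}^mZ^{m-j}N^{(j)} .$$
Its coefficients form the first block column of $\mathbf T_{m+1}(N_0)\mathbf T_{m+1}((I-G)^{-1})$. So it has cost $m+1$, by (19).

For $0<\operatorname{Re}\lambda\le3\alpha$, the unweighted operator norm satisfies
$$\|Z^mN-\hat N\|\le e^{6\alpha}\sum_{j>m}e^{3\alpha\delta(j-m)}|N^{(j)}|_{6\alpha}\le4e^{6\alpha+3\alpha\delta-45\beta}\le4e^{-36\beta}.$$
Multiply by $D$ on either side and use $DN=ND=Z^pI$. This gives the stated bounds on the strip. Both residuals belong to $H^\infty$, so the bounds hold on $\mathbb C_+$. ∎

### 4.3. The controller and its stability

*Proof of Theorem 2.* *First, we construct two Bézout identities,* as in the factorization approach [19]. The function $\vartheta=Z^pe^{\lambda T}$ is a pure delay, and (4) gives
$$D=Z^p(I-W)+\vartheta\,b\rho_h.\tag{22}$$
Put $E=(Z^nI-D\hat N)\Lambda$ and $E'=\Lambda'(Z^nI-\hat ND)$. By Lemmas 3 and 4, both have norm at most $4e^{-\beta}<1/2$. Hence the following are blocks of cost $O(p)$:
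$$
\begin{aligned}
\Phi&=(\Gamma+Z^p\hat N\Lambda)(I-E)^{-1},&\qquad\varphi&=-\vartheta\rho_h\hat N\Lambda(I-E)^{-1},\\
\Psi&=(I-E')^{-1}(\Gamma'+Z^p\Lambda'\hat N),&\psi&=\vartheta(I-E')^{-1}\Lambda'\hat Nb .
\end{aligned}
$$
Lemma 3 and (22) give
$$(I-W)\Phi-b\varphi=I,\qquad\Psi(I-W)+\psi\rho_h=I.\tag{23}$$

*Second, we close the loop* with
$$\big[\Phi-(\Psi b-e^{-\lambda T}\psi)\varphi\big]\xi_0=\psi y,\qquad U=\varphi\xi_0.\tag{24}$$
Inserting the realizations of these blocks gives a controller of the form (8) with $O(p)$ copies, which is the bound (18).

Each realization has $\mathsf K^{-1}\in H^\infty$. Its internal signals can therefore be eliminated by a Schur complement, without affecting causality or internal stability.

By (23), $\Phi\to I$ as $\operatorname{Re}\lambda\to\infty$. So the bracket in (24) tends to $I$, and the controller is causal. The reduced closed-loop operator is
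$$\begin{pmatrix}I-W&-b\varphi\\-\psi\rho_h&\Phi-\Psi b\varphi\end{pmatrix}.$$
Subtract $\Psi$ times the first row from the second, which becomes $(-I,\ \Phi)$ by (23). Then add $I-W$ times this row to the first, which becomes $(0,\ I)$. Thus the operator has an inverse in $H^\infty$.

*Third, we obtain the decay estimate.* The initial data of (1) add terms to (3) that are square integrable in time, with squared norm $O(\mathcal E(0))$. Internal stability gives the same bound for $g$ and $U$. Integration along characteristics then gives $\sup_t\mathcal E(t)=O(\mathcal E(0))$.

Let $\omega=1/(1+\tau)$ and $\check x(s,t)=e^{\omega(t-s)}x(s,t)$. This function solves (1) with coefficients
$$\check f=e^{\omega(q-s)}f,\qquad\check c=e^{\omega(1+\tau-s)}c .$$
Its coupling operator is $\Theta$ composed with fixed multipliers. The bounds $\bar f,\bar c$ may be replaced by $e\bar f,e\bar c$, which preserves (10) and multiplies $\sigma$ by at most $e$.

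Apply the design to $\check x$, and multiply all controller signals by $e^{-\omega t}$. This replaces each fixed block $G(\lambda)$ by $G(\lambda+\omega)$. The result is a stabilizing controller for (1) with the stated decay. ∎

**Remark 1.** All blocks of this design map real signals to real signals. For $\varepsilon=1$ and $(f_0,c_0)=0$ we have $\Gamma_0=N_0=I$. The fixed blocks are then built only from delays, explicit multipliers and pieces of the integrals (2). No quantity depending on the particular plant is computed in advance.

## 5. Sharp Counts: Copies versus Prior Accuracy, and Strong Recycle

### 5.1. The trade-off with prior accuracy

**Theorem 3.** *Let $0<\tau\le\bar\tau$, $h\ge0$, $0<\varepsilon\le1$ and $\sigma\ge64$. With $C$ depending only on $\bar\tau$,*
$$\frac TC\Big(\frac{\sigma_f}{\ell}+\frac{\sigma_c}{\ell+\ln(1+\bar c\tau)}\Big)\le k^*+1\le C\Big(1+\frac{T\sigma}{\ell}\Big).\tag{25}$$
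*If, in addition, $\varepsilon\bar c\tau\le1$ or $\sigma_c\le\sigma_f$, then, with constants depending only on $\bar\tau$,*
$$k^*+1\asymp1+\frac{(1+h)\sigma}{\ln(e/\varepsilon)}.$$

*Proof.* The upper bound is Theorem 2. For the lower bound there are three cases.

- If $\sigma_f\ge12$ and $\sigma_c\ge32$, both parts of Theorem 1 apply, since $\bar c\ge\sigma_c$.
- If $\sigma_c<32$, then $\sigma_f>32>\sigma_c$, and part (a) suffices.
- If $\sigma_f<12$, then $\sigma_c>32$. Part (b) suffices, because $\sigma_c/(\ell+\tau\sigma_c)\ge1/((1+\bar\tau)\ell)$.

If $\varepsilon\bar c\tau\le1$, then $\ln(1+\bar c\tau)\le\ell$. If $\sigma_c\le\sigma_f$, then $\sigma\le2\sigma_f$. In either case the last assertion follows from (25) and $k^*+1\ge1$. ∎

### 5.2. The exact count for strong recycle

Now $f$ is fixed, so the fixed blocks may depend on it, as the observer gains of [1] do.

**Theorem 4.** *Fix $f\in C^1(\mathcal T)$, $\tau>0$ and $h\ge0$, and let $k_0=\lceil(1+h)/\tau\rceil$.*

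*(a) One controller with $k_0$ copies stabilizes (1) for every $c$ satisfying Assumption 2, with no bound on $\|c\|$.*

*(b) There is $\bar c_0=\bar c_0(f,\tau,h)$ such that no controller with fewer than $k_0$ copies stabilizes (1) for all such $c$ with $\|c\|\le\bar c_0$.*

*Proof.* (a) By Lemma 1, $\Delta_f-1$ is the transform of an integrable function $a_f$ supported in $[0,1]$. Let $r_f$ solve the convolution equation $r_f+a_f+a_f*r_f=0$ on $[0,T]$, and put
$$A_f=1+\int_0^Te^{-\lambda t}r_f(t)\,dt .$$
Then $1-A_f\Delta_f$ is the transform of an integrable function supported in $[T,T+1]$. So $A_f\Delta_f+e^{-\lambda T}B_f=1$ for some $B_f\in H^\infty$.

Define
$$\theta=A_f\rho Nc,\qquad\Sigma=\sum_{j=0}^{k_0-1}(e^{-\lambda\tau}\theta)^j,\qquad A=A_f\Sigma,\qquad B=B_f\Sigma+e^{-\lambda(k_0\tau-T)}\theta^{k_0}.$$
These are blocks, by (6), (7) and $k_0\tau\ge T$. Summing the geometric series gives
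$$A\Delta+e^{-\lambda T}B=\Sigma\,(1-e^{-\lambda\tau}\theta)+(e^{-\lambda\tau}\theta)^{k_0}=1.\tag{26}$$

Use the controller $A\xi_0=y$, $U=-B\xi_0$, realized through the chain
$$\xi_j=A_f\rho N\,\Theta(0,\xi_{j-1}),\qquad j=1,\dots,k_0 .$$
Both $A\xi_0$ and $B\xi_0$ are combinations of the $\xi_j$ with fixed blocks. So the controller has $k_0$ copies. It is causal because $A\to1$ as $\operatorname{Re}\lambda\to\infty$.

Add disturbances to all the equations and eliminate $\xi_1,\dots,\xi_{k_0}$. By (5), the closed loop reduces to
$$\Delta Y+e^{-\lambda}B\xi_0=d_1,\qquad-e^{-\lambda h}Y+A\xi_0=d_2,$$
where $d_1,d_2$ are obtained from the disturbances through blocks. The determinant is one by (26), so the responses of $Y$, $U$ and all $\xi_j$ belong to $H^\infty$. The response of $g$ is analytic and bounded on strips by (5). It is bounded on a far half-plane by (3). This proves internal stability.

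(b) It suffices to exclude $k=k_0-1$. Since $k_0\tau<T+\tau$, we can choose $w\in(0,1)$ with
$$k_0(\tau+w)<T+\tau.\tag{27}$$
Take a bump $a$ on $[1-w,1]$, and consider the rank-one line $c=\gamma(3+\mu)a$ for large $\gamma$. Then
$$\Delta_\mu=\Delta_f-\gamma(3+\mu)\phi,\qquad\phi=e^{-\lambda\tau}\rho Na,\qquad\Omega=\gamma\phi .$$
By (6) and (7), all sufficiently large real $\lambda$ satisfy
$$\tfrac12\le\Delta_f\le2,\qquad\tfrac12e^{-\lambda(\tau+w)}\le\phi\le2e^{-\lambda\tau}.$$
So $\Delta_\mu\le0$ at $\lambda_-=\ln(\gamma/2)/(\tau+w)$, and $\Delta_\mu\ge0$ at $\ln(16\gamma)/\tau$. At a zero between these points, $\Omega=\Delta_f/(3+\mu)\ge1/8$.

Apply Lemma 2 with $\tau_*=\tau$, $\eta=1/8$, $M=O(\gamma)$ and $r=O(1)$. A stabilizing controller would give
$$k_0\ln\gamma+O(1)\ge\frac{T+\tau}{\tau+w}\ln\gamma,$$
where the constants depend only on $f,\tau,h,w$. For large $\gamma$ this contradicts (27). Fix such a $\gamma$ and take $\bar c_0=8\gamma/w$. ∎

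**Remark 2.** A single copy can carry the whole dependence on an arbitrarily large $c$ if and only if $\tau\ge1+h$. On the delay ranges used for training in [1], $0.8\le\tau\le2$ and $0.1\le h\le0.7$, three copies always suffice. In that controller $\tau$ enters only through pure delays.

## 6. Conclusion

For the plant of [1] with known delays, all five learned gains can be replaced by further copies of the operator that the observer already evaluates. Under the conditions of Theorem 3, the necessary and sufficient number of copies in an LTI controller is determined up to constants, and prior accuracy $\varepsilon$ reduces it only by the factor $\ln(e/\varepsilon)$. For fixed $f$ and strong recycle, the number is exactly $\lceil(1+h)/\tau\rceil$.

When $\varepsilon\bar c\tau>1$ and $\sigma_c>\sigma_f$, a logarithmic gap remains in (25). Theorem 4(a) closes it for $\bar f=0$, and we leave it open for $\bar f>0$. The lower bounds do not cover time-varying or nonlinear feedback. We have not optimized the constants or studied discretization of the chains.
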